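# One Subgradient per Function: Multipliers for Compactly Indexed Minimax Problems without Separability

Claude

*Autonomous unpublished manuscript*

We study minimax problems on a normed space with a compact index set. The functions are assumed to have, uniformly in the index, continuous sublinear upper approximations which are upper semicontinuous in the index. We show that the necessary condition of Luu and Oettli can be met with a single subgradient for each active function. Its weak* closure can be replaced by an integral with respect to a regular probability measure to which null sets have been added. Neither separability nor metrizability is required. The added null sets cannot in general be avoided, and the integral can always be taken to be a continuous functional exactly when the space is barrelled. The main tool is that every Radon probability measure of full support on a compact space acquires a strong lifting once suitable null sets are added.

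Key words: *nonsmooth minimax problem, subgradient selection, Lagrange multiplier, strong lifting, barrelled space.*

AMS subject classification: Primary: 49 K 35; Secondary: 90 C 48, 49 J 52, 28 A 51

## 1. Introduction

Let $X$ be a real normed space, $C\subset X$, and $Q$ a nonempty compact space, not necessarily Hausdorff. Given extended-real-valued functions $f_\alpha$ $(\alpha\in Q)$ on $X$, consider the problem

$$(P)\qquad \text{minimize } \sup_{\alpha\in Q}f_\alpha(x)\quad\text{subject to } x\in C.$$

Let $x_0$ be a local minimizer, $Q_0$ the set of indices active at $x_0$, and $M$ a closed convex subcone of the contingent cone to $C$ at $x_0$. For suitable sublinear upper approximations $\varphi_\alpha$ of the $f_\alpha$, Luu and Oettli [14, Theorem 3.1] proved that

$$0\in \operatorname{cl}\Big[\operatorname{co}\bigcup_{\alpha\in Q_0}\partial\varphi_\alpha(0)-M^*\Big].\tag{1.1}$$

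Here cl is the weak* closure and $M^*:=\{x^*\in X^*\mid \langle x^*,d\rangle\ge0\ \forall d\in M\}$. For differentiable functions they write the condition as

$$\operatorname{cl}\operatorname{co}\{f'_\alpha(x_0)\mid \alpha\in Q_0\}\cap M^*\neq\emptyset.\tag{1.2}$$

In (1.2) each function contributes one functional. In (1.1), different approximating combinations may use different subgradients of the same function. Can one fix a single subgradient $\xi_\alpha$ for each active function and treat it as a gradient? Can the closure then be replaced by an integral of the $\xi_\alpha$?

For finite $Q$ and continuous $\varphi_\alpha$, this follows from the sum rule. For infinite $Q$, integral formulas go back to Strassen [19], Valadier [20], and Ioffe and Levin [7]. The standard nonconvex version is Clarke's [3, Theorem 2.8.2], which assumes that $X$ is separable or that the index space is metrizable. The general supremum rules in [4], [16], [18] retain closures or limits.

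The difficulty in the nonseparable case is that duality gives $\langle\xi_\alpha,d\rangle\le\varphi_\alpha(d)$ only outside a null set depending on $d$. Such "almost selectors" (see [2], [17]) need not consist of subgradients. A strong lifting turns them into true selections (see [7], [8], [12]), but Losert [13] found a Radon measure that has no strong lifting.

We answer both questions affirmatively, for every $X$ and $Q$, when the $\varphi_\alpha$ are continuous and depend upper semicontinuously (u.s.c.) on $\alpha$. The measure is countably additive, and it differs from a regular Borel measure only by having more null sets. No axioms beyond ZFC are used. We also show that the integral can always be chosen in $X^*$ if and only if $X$ is barrelled. The same condition is necessary and sufficient for taking $M^*$ out of the closure in (1.1), a step which [14, Corollary 3.4] states for all normed spaces. To our knowledge these results, and the lifting theorem behind them, are new.

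Section 2 contains the lifting theorem. In Section 3 we deduce a Hahn–Banach theorem for compact families of sublinear functions and show the role of its hypotheses. Section 4 treats (P) and gives examples. Section 5 deals with a program with infinitely many inequality constraints.

## 2. Strong Liftings after Adding Null Sets

By a *regular measure* on a compact space $Q$ we mean a Borel probability measure $\mu$ such that

$$\mu(B)=\sup\{\mu(F)\mid F\subset B,\ F\text{ closed}\}$$

for all Borel sets $B$. For Hausdorff $Q$ these are the Radon probability measures. We write $\mathfrak A$ for the measure algebra of $\mu$ and $[B]$ for the class of $B$.

A closed set $K$ is *self-supporting* if $\mu(K\cap U)>0$ for every open $U$ that meets $K$. Every closed set $F$ contains a self-supporting set of the same measure. Indeed, remove from $F$ all open sets $U$ with $\mu(F\cap U)=0$. By compactness every closed subset of the removed part is null, so the removed part is null. For $F=Q$ this gives the *support* of $\mu$.

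A *null extension* of $\mu$ is a complete probability measure $\nu$ which extends $\mu$ and for which every measurable set differs from a Borel set by a $\nu$-null set. Thus $\nu$ and $\mu$ have the same measure algebra and the same space $L^\infty$.

Let $\mathfrak B_\kappa$ be the measure algebra of the usual product measure on $\{0,1\}^\kappa$, and let $\mathfrak c:=2^{\aleph_0}$. Each element of $\mathfrak B_\kappa$ is represented by a Borel set in countably many coordinates, so $|\mathfrak B_\kappa|\le\kappa^{\aleph_0}$ for infinite $\kappa$.

Call an infinite regular cardinal $\theta$ *good* if $\eta^{\aleph_0}<\theta$ for all $\eta<\theta$. Good cardinals exceed $\mathfrak c$, and $(\eta^{\aleph_0})^+$ is good for every $\eta\ge2$. We use two classical results.

(a) *Maharam's theorem* ([15]; [5, §§331–332]). A probability algebra has a countable partition of unity, each member $e$ of which is either an atom or has the following property. There is an infinite cardinal $\kappa$ such that, for every $0\ne a\le e$, the algebra below $a$ with normalized measure is isomorphic to $\mathfrak B_\kappa$ as a measure algebra.

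(b) *The $\Delta$-system lemma* [10, Theorem II.1.6]. Let $\theta$ be good and let $J_i$ $(i<\theta)$ be countable sets. Then there are a set $I\subset\theta$ of cardinality $\theta$ and a set $R$, the root, such that $J_i\cap J_k=R$ for distinct $i,k\in I$.

The first lemma shows that a homogeneous regular measure lives on at least as many points as its measure algebra has elements. The method of producing independent closed sets is Haydon's [6]; see Argyros [1] for related results at other cardinals.

**Lemma 2.1:** *Let $\mu$ be a regular measure on a compact space $K$, with measure algebra isomorphic to $\mathfrak B_\kappa$ for an infinite $\kappa$. Then $|K|\ge\kappa^{\aleph_0}$.*

**Proof:** Put $\tau:=|K|$. As there are no atoms, every closed set of positive measure contains two disjoint closed sets of positive measure. Iterating this and using compactness, we get $\tau\ge\mathfrak c$.

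Suppose that $\tau<\kappa^{\aleph_0}$, and let $\lambda$ be the least cardinal with $\lambda^{\aleph_0}>\tau$. Then $\mathfrak c<\lambda\le\kappa$. For $\eta<\lambda$ we have $(\eta^{\aleph_0})^{\aleph_0}=\eta^{\aleph_0}\le\tau$, and hence $\eta^{\aleph_0}<\lambda$.

If $\lambda$ has uncountable cofinality, its countable subsets are bounded, so $\lambda=\lambda^{\aleph_0}>\tau$. By minimality $\lambda=\tau^+$, and $\lambda$ is good. If $\lambda$ has countable cofinality, it is a limit cardinal and is the supremum of a sequence of cardinals $(\eta^{\aleph_0})^+<\lambda$. In either case

$$\lambda=\sup_n\theta_n,$$

where $\theta_1<\theta_2<\dots$ are good and the sequence has one term or infinitely many.

Choose disjoint sets $I_n\subset\kappa$ with $|I_n|=\theta_n$. For $i\in I_n$, the events $\{z_i=0\}$ and $\{z_i=1\}$ in $\{0,1\}^\kappa$ correspond to two complementary Borel sets in $K$. Inside these choose closed sets $K_i^0$ and $K_i^1$ with

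$$\mu(K_i^s)>\tfrac12-2^{-n-3}\qquad(s=0,1).\tag{2.1}$$

Represent $[K_i^s]$ by a set $G_i^s\subset\{z_i=s\}$ in the product $\sigma$-algebra. Let $J_i\ni i$ be a countable set of coordinates which determines both $G_i^0$ and $G_i^1$. We now shrink each $I_n$ three times without changing its cardinality.

First, by (b), we may assume that $(J_i)_{i\in I_n}$ is a $\Delta$-system with root $R_n$. The set $R:=\bigcup_nR_n$ is countable.

Second, delete from $I_n$ all $i\in R$, and all $i$ for which $J_i\setminus R$ meets some $J_k$ with $k\in I_1\cup\dots\cup I_{n-1}$. The sets $J_i\setminus R$ $(i\in I_n)$ are disjoint, and the union of those $J_k$ has fewer than $\theta_n$ elements. Hence fewer than $\theta_n$ indices are deleted. Now the sets $J_i\setminus R$ are pairwise disjoint for all $i\in\bigcup_n I_n$.

Third, for $y\in\{0,1\}^R$ let $g_i^s(y)$ be the measure of the section of $G_i^s$ at $y$. This is a Borel function of $y$, and $0\le g_i^s\le\frac12$ because $i\notin R$. By (2.1), the set $\{g_i^s=0\}$ has measure less than $2^{-n-2}$. Therefore

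$$P_i:=\{g_i^0>0\}\cap\{g_i^1>0\}$$

has measure greater than $1-2^{-n-1}$. There are at most $\mathfrak c$ Borel sets in $\{0,1\}^R$, and $\theta_n>\mathfrak c$ is regular. So we may assume that $P_i$ is the same set $P^{(n)}$ for all $i\in I_n$.

The set $I:=\bigcup_nI_n$ has cardinality $\lambda$. All functions $g_i^s$ $(i\in I)$ are positive on $\bigcap_nP^{(n)}$, which has measure at least $\frac12$. For fixed $y$, sections belonging to different $i$ depend on disjoint sets of coordinates. Thus Fubini's theorem gives, for $\sigma\in\{0,1\}^I$ and finite $H\subset I$,

$$\mu\Big(\bigcap_{i\in H}K_i^{\sigma(i)}\Big)=\int\prod_{i\in H}g_i^{\sigma(i)}(y)\,dy>0.$$

By compactness, $\bigcap_{i\in I}K_i^{\sigma(i)}\neq\emptyset$ for every $\sigma$. These intersections are pairwise disjoint. Hence $\tau\ge2^\lambda\ge\lambda^{\aleph_0}>\tau$, a contradiction. □

**Lemma 2.2:** *Let $\mu$ be a regular measure with support $Q$. There are ultrafilters $\mathcal U_\alpha$ $(\alpha\in Q)$ on $\mathfrak A$ such that*

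*(i) $[U]\in\mathcal U_\alpha$ for every open set $U\ni\alpha$;*

*(ii) every nonzero element of $\mathfrak A$ belongs to some $\mathcal U_\alpha$.*

**Proof:** Represent the partition in Maharam's theorem by disjoint Borel sets $E_n$, and put

$$D_n:=\{a\in\mathfrak A\mid 0\ne a\le[E_n]\}.$$

For $a\in D_n$ choose a self-supporting closed set $K_a\subset E_n$ with $0\neq[K_a]\le a$. Then

$$|K_a|\ge|D_n|.$$

If $[E_n]$ is an atom, this holds because $|D_n|=1$. Otherwise Lemma 2.1 applies to the normalized restriction of $\mu$ to $K_a$ and gives $|K_a|\ge\kappa^{\aleph_0}\ge|D_n|$, where $\kappa$ is the cardinal attached to $[E_n]$.

Well-order $D_n$ in order type $|D_n|$. Each element has fewer than $|D_n|$ predecessors, so by recursion we can pick distinct points $\alpha_a\in K_a$ $(a\in D_n)$. Points picked for different $n$ are also distinct, since the $E_n$ are disjoint.

If $\alpha=\alpha_a$, the classes $[U\cap K_a]$ with $U\ni\alpha$ open are nonzero and form a filter base. Let $\mathcal U_\alpha$ be an ultrafilter containing them. For every other $\alpha$, take an ultrafilter containing the classes $[U]$, which are nonzero because $\mu$ has full support.

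Then (i) holds, and $a\in\mathcal U_{\alpha_a}$. Every nonzero element of $\mathfrak A$ lies above a member of some $D_n$, which gives (ii). □

The use of a transfinite choice of points to extend a measure is familiar from Kakutani and Oxtoby [9]. Here it yields the following result.

**Theorem 2.3:** *Let $\mu$ be a regular measure with support $Q$. There are a null extension $\nu$ of $\mu$ and a linear multiplicative map $L$ from $L^\infty(\mu)$ into the bounded real functions on $Q$ such that, for every bounded Borel function $h$:*

*(i) $Lh=h$ $\nu$-almost everywhere;*

*(ii) if $g$ is real-valued and u.s.c. and $h\le g$ $\mu$-almost everywhere, then $Lh\le g$ everywhere.*

*In particular $Lg=g$ for continuous $g$, so $L$ is a strong lifting for $\nu$.*

**Proof:** With the ultrafilters of Lemma 2.2, put

$$\rho(a):=\{\alpha\in Q\mid a\in\mathcal U_\alpha\}.$$

This is a Boolean homomorphism from $\mathfrak A$ to the subsets of $Q$. It is injective by Lemma 2.2 (ii). By Lemma 2.2 (i),

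$$U\subset\rho[U]\ \text{ for open }U,\qquad \rho[F]\subset F\ \text{ for closed }F.\tag{2.2}$$

Let $\mathcal N$ consist of the sets $N\subset Q$ such that, for every $\varepsilon>0$, we have $N\subset\rho(a)$ for some $a$ with $\mu(a)<\varepsilon$. Since $\bigcup_n\rho(a_n)\subset\rho(\sup_na_n)$, the family $\mathcal N$ is a $\sigma$-ideal.

A Borel set $B$ belongs to $\mathcal N$ if and only if $\mu(B)=0$. Indeed, a null set lies in open sets of arbitrarily small measure, and (2.2) applies. Conversely, if $B\subset\rho(a)$ and $F\subset B$ is closed, then $\rho[F]\subset\rho(a)$. Injectivity gives $[F]\le a$, and regularity gives $\mu(B)\le\mu(a)$.

It follows that

$$\nu(B\triangle N):=\mu(B)\qquad(B\text{ Borel},\ N\in\mathcal N)$$

is a well-defined measure on the $\sigma$-algebra of all such sets. Its null sets are the members of $\mathcal N$, and it is a null extension of $\mu$.

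Let $B$ be Borel and $F\subset B\subset U$, with $F$ closed and $U$ open. By (2.2), both $B$ and $\rho[B]$ lie between $\rho[F]$ and $\rho[U]$. Hence $B\triangle\rho[B]\subset\rho[U\setminus F]$, and by regularity

$$B\triangle\rho[B]\in\mathcal N.\tag{2.3}$$

The rule $L1_B:=1_{\rho[B]}$ defines a positive linear multiplicative map of norm one on the simple elements of $L^\infty(\mu)$. Extend it by continuity. Assertion (i) follows from (2.3) for simple $h$, and by uniform approximation in general.

For (ii), let $r>g(\alpha)$ and $U:=\{g<r\}$. Then $U$ is an open neighborhood of $\alpha$, so $(L1_U)(\alpha)=1$. Since $1_U(h-r)\le0$ almost everywhere,

$$(Lh)(\alpha)-r=L\big(1_U(h-r)\big)(\alpha)\le0.\qquad\square$$

## 3. A General Linearization Theorem

In this section $X$ is any real vector space and $M\subset X$ is a convex cone. All cones contain the origin.

**Assumption 3.1:** *$Q$ is a nonempty compact space, the functions $\varphi_\alpha:X\to\mathbb R$ $(\alpha\in Q)$ are sublinear, and for each $d\in X$ the function $\varphi_\bullet(d):\alpha\mapsto\varphi_\alpha(d)$ is u.s.c.*

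Under this assumption

$$c(d):=\max_{\alpha\in Q}\max\{\varphi_\alpha(d),\varphi_\alpha(-d)\}$$

is finite. It bounds $|\varphi_\alpha(d)|$, and also $|\langle\xi,d\rangle|$ for every linear $\xi\le\varphi_\alpha$.

A *weighted selection* for $(\varphi_\alpha)_{\alpha\in Q}$ is a pair $(\nu,\xi)$ such that

1) $\nu$ is a null extension of a regular measure on $Q$;

2) for **every** $\alpha\in Q$, $\xi_\alpha$ is a linear functional with $\xi_\alpha\le\varphi_\alpha$ on $X$;

3) $\alpha\mapsto\langle\xi_\alpha,d\rangle$ is $\nu$-measurable for every $d\in X$.

We write $\int\xi\,d\nu$ for the linear functional $d\mapsto\int\langle\xi_\alpha,d\rangle\,d\nu(\alpha)$.

We use the Hahn–Banach theorem in the following form.

(HB) *If a real-valued sublinear function $p$ is nonnegative on a convex cone $P$, then some linear $\Lambda\le p$ is nonnegative on $P$.*

To see this, take a linear minorant of the sublinear function $v\mapsto\inf_{w\in P}p(v+w)$.

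The next lemma is standard for Hausdorff $Q$. The general case uses a known way of regularizing finitely additive measures (cf. [11], [5, §413]).

**Lemma 3.2:** *Let Assumption 3.1 hold, and suppose that*

$$\max_{\alpha\in Q}\varphi_\alpha(d)\ge0\quad(\forall d\in M).\tag{3.1}$$

*Then there is a regular measure $\mu$ with $\int\varphi_\bullet(d)\,d\mu\ge0$ for all $d\in M$.*

**Proof:** A *mean* is a linear functional $m$ on $\ell^\infty(Q)$ with $m(h)\le\sup h$. We write $m(B):=m(1_B)$. The bounded functions which majorize some $\varphi_\bullet(d)$ with $d\in M$ form a convex cone, and $\sup$ is nonnegative on it. By (HB) there is a mean $m_0$ with $m_0(\varphi_\bullet(d))\ge0$ for all $d\in M$.

Write $m\preceq m'$ if $m(F)\le m'(F)$ for all closed $F$. The sets $\{m'\mid m'\succeq m\}$ are weak* compact, so Zorn's lemma gives a maximal mean $m\succeq m_0$. We claim that

$$m(F)=\inf\{m(U)\mid U\supset F,\ U\text{ open}\}\quad\text{for closed }F.\tag{3.2}$$

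The function

$$q(h):=\inf\{m(g)\mid g\ge h,\ g\text{ bounded and lower semicontinuous}\}$$

is sublinear, and $m\le q\le\sup$. Choose a linear $m'\le q$ with $m'(F)=q(1_F)$. Then $m'$ is a mean with $m'(U)\le m(U)$ for open $U$, so $m'\succeq m$. Maximality gives $m(F)=q(1_F)$. If $g\ge1_F$ is bounded and lower semicontinuous and $0<r<1$, then $U:=\{g>r\}$ is open, contains $F$, and satisfies $r\,m(U)\le m(g)$. This proves (3.2).

Consider the sets $B$ for which there are a closed $F\subset B$ and an open $U\supset B$ with $m(U\setminus F)$ arbitrarily small. They form an algebra, which contains the closed sets by (3.2). If $B_n\downarrow\emptyset$ in this algebra, choose closed $F_n\subset B_n$ with $m(B_n\setminus F_n)<\varepsilon2^{-n}$. By compactness $F_1\cap\dots\cap F_N=\emptyset$ for some $N$, and then $m(B_N)<\varepsilon$.

So $m$ is countably additive on this algebra, and Carathéodory's theorem gives a Borel probability measure $\mu$ which agrees with $m$ on closed sets. The Borel sets admitting the same two-sided approximation for $\mu$ form a $\sigma$-algebra. Hence $\mu$ is regular.

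Finally, for bounded u.s.c. $g\ge0$,

$$\int g\,d\mu=\int_0^\infty m(\{g\ge r\})\,dr\ \ge\ \int_0^\infty m_0(\{g\ge r\})\,dr=m_0(g).$$

Apply this to $g=\varphi_\bullet(d)+c(d)$. □

**Theorem 3.3:** *Under Assumption 3.1 the following are equivalent:*

*(i) condition (3.1) holds;*

*(ii) there is a weighted selection $(\nu,\xi)$ such that $\int\xi\,d\nu$ is nonnegative on $M$;*

*(iii) there are linear functionals $\xi_\alpha\le\varphi_\alpha$, one for each $\alpha\in Q$, such that no $d\in M$ satisfies $\langle\xi_\alpha,d\rangle<0$ for all $\alpha\in Q$.*

**Proof:** An everywhere negative function has a negative integral, so (ii) implies (iii). Clearly (iii) implies (i).

Assume (i). Take $\mu$ from Lemma 3.2, and let $S$ be its support. We first follow Strassen's argument [19]. On the space of Borel simple functions $v:S\to X$, the function

$$p(v):=\int_S\varphi_\alpha(v(\alpha))\,d\mu(\alpha)$$

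is sublinear. It is nonnegative on the constant functions with value in $M$. Let $\Lambda\le p$ be linear and nonnegative on these, as in (HB).

For $d\in X$, the set function $B\mapsto\Lambda(1_Bd)$ is additive, and

$$\Lambda(1_Bd)\le\int_B\varphi_\bullet(d)\,d\mu,\qquad|\Lambda(1_Bd)|\le c(d)\,\mu(B).$$

It is therefore countably additive and has a density $Td\in L^\infty(\mu)$. The map $T$ is linear, and

$$Td\le\varphi_\bullet(d)\ \ \mu\text{-a.e.}\quad(\forall d\in X),\qquad\int Td\,d\mu\ge0\quad(\forall d\in M).\tag{3.3}$$

Now apply Theorem 2.3 on $S$, and define

$$\langle\xi_\alpha,d\rangle:=(LTd)(\alpha)\qquad(\alpha\in S,\ d\in X).$$

Each $\xi_\alpha$ is linear. By (3.3) and Theorem 2.3 (ii), $\xi_\alpha\le\varphi_\alpha$ for every $\alpha\in S$. By Theorem 2.3 (i), the function $LTd$ is $\nu$-measurable and has integral $\int Td\,d\mu$, which is nonnegative for $d\in M$.

For $\alpha\notin S$ let $\xi_\alpha$ be any linear minorant of $\varphi_\alpha$, and declare all subsets of $Q\setminus S$ to be $\nu$-null. This gives (ii). □

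**Remark 3.4:** *Compactness cannot be omitted, even for a uniformly Lipschitzian sequence on a separable Banach space.*

Indeed, let $X=M=c_0\times c$, where $c$ is the space of convergent sequences, and put

$$\varphi_n(x,y):=\max\{x_n,y_n\}-\sum_{k\ge1}2^{-k-1}x_k-\tfrac12\lim_ky_k\qquad(n\ge1).$$

Then $\sup_n\varphi_n\ge0$ on $X$. Every linear minorant $\xi_n$ of $\varphi_n$ arises by replacing the maximum with $(1-s_n)x_n+s_ny_n$, where $0\le s_n\le1$. If all $s_n$ vanish, every $\xi_n$ equals $-\frac12$ at $x=0$, $y=(1,1,\dots)$. If some $s_m>0$, every $\xi_n$ equals $-2^{-m-1}s_m$ at $(s_me_m,-(1-s_m)e_m)$, where $e_m$ is the $m$-th unit vector. Thus $\sup_n\xi_n$ always takes a negative value. □

**Remark 3.5:** *The value $+\infty$ cannot be allowed, even for a single lower semicontinuous function.*

Indeed, let $\varphi(d):=-\sqrt{d_1d_2}$ on $\mathbb R^2_+$ and $\varphi:=+\infty$ elsewhere. Then $\varphi$ vanishes on $M=\mathbb R_+\times\{0\}$, but each linear minorant of $\varphi$ is negative at $(1,0)$. □

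The added null sets are also necessary. This is a consequence of Losert's theorem [13]: there is a compact Hausdorff space with a Radon probability measure of full support whose completion has no strong lifting.

**Proposition 3.6:** *There are a Banach space $X$, a compact Hausdorff space $Q$, and uniformly Lipschitzian functions $\varphi_\alpha$ satisfying Assumption 3.1 and (3.1) with $M=X$, for which the measure $\nu$ in Theorem 3.3 (ii) cannot be the completion of a Radon measure.*

**Proof:** Let $(Q,\mu)$ be Losert's example and $X:=L^\infty(\mu)$. Put

$$\overline h(\alpha):=\inf_{U\ni\alpha\text{ open}}\ \operatorname*{ess\,sup}_Uh,\qquad\varphi_\alpha(h):=\overline h(\alpha)-\int h\,d\mu.$$

These functions are sublinear, Lipschitzian with constant 2, and u.s.c. in $\alpha$. By compactness $\max\overline h=\operatorname{ess\,sup}h$, so (3.1) holds on $X$.

Suppose that $(\nu,\xi)$ is a weighted selection with $\int\xi\,d\nu=0$, where $\nu$ is a completed Radon measure. Put $(Wh)(\alpha):=\langle\xi_\alpha,h\rangle+\int h\,d\mu$. Then $W$ is linear, $Wh\le\overline h$, and $\int Wh\,d\nu=\int h\,d\mu$. It follows that $W$ is positive and fixes every continuous function. Hence $\nu$ is the completion of $\mu$.

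For open $U$ we have $W1_U\ge1_U$ everywhere, and the integrals agree. So $W1_U=1_U$ almost everywhere. For Borel $B$, positivity and regularity give $W1_B\le1_B$ almost everywhere, and comparison of integrals again gives equality.

Put $\delta(B):=\{W1_B=1\}$. This set depends only on $[B]$, differs from $B$ by a null set, and is empty for $B=\emptyset$. The map $\delta$ preserves finite intersections, because $1_A+1_B-1\le1_{A\cap B}\le\min\{1_A,1_B\}$. Thus $\delta$ is a lower density with $U\subset\delta(U)$ for open $U$. On a complete probability space every lower density is contained in a lifting [5, 341J]. Such a lifting would be strong, a contradiction. □

## 4. Necessary Conditions with One Subgradient per Function

We return to (P), with $X$ normed. Fix $x_0\in C$. The contingent cone $K_C(x_0)$ consists of all limits of sequences $d_n$ such that $x_0+t_nd_n\in C$ for some $t_n\downarrow0$. Put

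$$Q_0:=\{\alpha\in Q\mid f_\alpha(x_0)=\sup_{\beta\in Q} f_\beta(x_0)\},\qquad\partial\varphi(0):=\{x^*\in X^*\mid x^*\le\varphi\}.$$

From now on, $M$ is a closed convex subcone of $K_C(x_0)$.

**Assumption 4.1:** *There are sublinear functions $\varphi_\alpha:X\to\mathbb R\cup\{+\infty\}$ $(\alpha\in Q)$ with the following properties.*

*(i) The mappings $\alpha\mapsto f_\alpha(x_0)$ and $\alpha\mapsto\varphi_\alpha(d)$, for $d\in K_C(x_0)$, are finite and u.s.c. on $Q$.*

*(ii) If $d_n\to d$, $t_n\downarrow0$, $x_0+t_nd_n\in C$ and $\varepsilon>0$, then for all large $n$*

$$f_\alpha(x_0+t_nd_n)-f_\alpha(x_0)\le t_n(\varphi_\alpha(d)+\varepsilon)\quad(\forall\alpha\in Q).$$

*(iii) For $\alpha\in Q_0$ the function $\varphi_\alpha$ is finite and continuous. For every $d\in X$ the mapping $\alpha\mapsto\varphi_\alpha(d)$ is u.s.c. on $Q_0$.*

The hypotheses of [14, Corollary 3.4] imply this assumption. By (i), $Q_0$ is nonempty and compact. Theorem 2.2 of [14], whose proof uses no separation axiom on $Q$, states that under (i) and (ii) every local minimizer $x_0$ satisfies

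$$\max_{\alpha\in Q_0}\varphi_\alpha(d)\ge0\quad(\forall d\in K_C(x_0)).\tag{4.1}$$

**Theorem 4.2:** *Let $x_0$ be a local minimizer for (P), and let Assumption 4.1 hold. Then there is a weighted selection $(\nu,\xi)$ on $Q_0$ such that $\xi_\alpha\in\partial\varphi_\alpha(0)$ for every $\alpha\in Q_0$ and*

$$\int_{Q_0}\langle\xi_\alpha,d\rangle\,d\nu(\alpha)\ge0\quad(\forall d\in M).\tag{4.2}$$

*In particular,*

$$0\in\operatorname{cl}\big[\operatorname{co}\{\xi_\alpha\mid\alpha\in Q_0\}-M^*\big].\tag{4.3}$$

**Proof:** By (4.1), Theorem 3.3 applies on $Q_0$ and gives (4.2). Each $\xi_\alpha$ is continuous because $\varphi_\alpha$ is. If (4.3) failed, weak* separation would give $d\in X$ with $\sup_\alpha\langle\xi_\alpha,d\rangle<0$ and $\langle m^*,d\rangle\ge0$ for all $m^*\in M^*$. By the bipolar theorem $d\in M$, which contradicts (4.2). □

Recall that $X$ is *barrelled* if and only if every weak* bounded subset of $X^*$ is norm bounded. Every Banach space is barrelled.

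**Theorem 4.3:** *A normed space $X$ is barrelled if and only if any one, and then each, of the following conclusions holds for all problems (P) on $X$, all local minimizers satisfying Assumption 4.1, and all cones $M$:*

*(i) there is a weighted selection on $Q_0$ with $\int\xi\,d\nu\in M^*$;*

*(ii) there are $\xi_\alpha\in\partial\varphi_\alpha(0)$ $(\alpha\in Q_0)$ with $\operatorname{cl}\operatorname{co}\{\xi_\alpha\mid\alpha\in Q_0\}\cap M^*\ne\emptyset$;*

*(iii) $0\in\operatorname{cl}\big(\operatorname{co}\bigcup_{\alpha\in Q_0}\partial\varphi_\alpha(0)\big)-M^*$.*

*If $X$ is not barrelled, all three fail for a problem in which $Q$ is a convergent sequence with its limit and the $f_\alpha$ are continuous linear functionals.*

**Proof:** The functionals in Theorem 4.2 satisfy $|\langle\xi_\alpha,d\rangle|\le c(d)$. If $X$ is barrelled, they are norm bounded, so their integral is continuous and (i) holds.

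In any normed space, an integral that belongs to $X^*$ lies in $\operatorname{cl}\operatorname{co}\{\xi_\alpha\}$, since it is majorized by $\sup_\alpha\xi_\alpha$. Hence (i) implies (ii). Clearly (ii) implies (iii). It remains to violate (iii) when $X$ is not barrelled.

In that case there is a weak* bounded sequence $y_n^*$ with $\|y_n^*\|\ge n^2$. The sequence $z_n^*:=y_n^*/n$ is weak* null, and $\|z_n^*\|\to\infty$. Choose $e,w\in X$ with biorthogonal functionals $e^*,w^*\in X^*$. Subtracting $\langle z_n^*,e\rangle e^*+\langle z_n^*,w\rangle w^*$, we may assume that each $z_n^*$ vanishes at $e$ and $w$.

On every closed subspace of finite codimension the norms of the $z_n^*$ still tend to infinity, because they tend to zero on a finite-dimensional complement. We can therefore choose inductively a subsequence $x_j^*$ of $(z_n^*)$ and vectors

$$u_j\in\ker e^*\cap\ker w^*\cap\bigcap_{k<j}\ker x_k^*\qquad(j\ge1)$$

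such that

$$\|u_j\|\le2^{-j},\qquad\langle x_j^*,u_j\rangle=2^{j+1},\qquad|\langle x_j^*,u_i\rangle|\le1\quad(i<j).$$

Let $C=M$ be the closed convex cone generated by the vectors $v_j:=w+4^je+u_j$. Put $x_0:=0$, $Q:=\mathbb N\cup\{\infty\}$, and

$$f_j=\varphi_j:=x_j^*-w^*,\qquad f_\infty=\varphi_\infty:=-w^*.$$

Then $K_C(0)=M$, $Q_0=Q$, and $\alpha\mapsto f_\alpha$ is weak* continuous. So parts (i) and (iii) of Assumption 4.1 hold.

To verify part (ii), put $\gamma_k:=\sup_j4^{-j}|\langle x_k^*,u_j\rangle|$. The $j$-th term is at most $2^{1-j}$, and it tends to zero as $k\to\infty$. Hence $\gamma_k\to0$. For a finite sum $d=\sum_js_jv_j$ with $s_j\ge0$ we have $\langle e^*,d\rangle=\sum_j4^js_j$, and therefore

$$|\langle x_k^*,d\rangle|\le\gamma_k\langle e^*,d\rangle.$$

By continuity this holds on all of $M$. Consequently

$$\sup_{\alpha\in Q}|f_\alpha(d_n)-f_\alpha(d)|\to0\quad\text{whenever }d_n\to d\text{ in }M.\tag{4.4}$$

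This gives Assumption 4.1 (ii).

Next, for a finite sum $d$ as above put $s:=\sum_js_j=\langle w^*,d\rangle$. Some $j$ satisfies $s_j\ge2^{-j}s$, and for this $j$

$$f_j(d)\ge2^{j+1}s_j-\sum_{i<j}s_i-s\ge0.$$

By (4.4), $\sup_\alpha f_\alpha\ge0$ on all of $M$. Thus $0$ is a global minimizer.

Finally, every $x^*\in X^*$ in $\operatorname{cl}\operatorname{co}\{f_\alpha\mid\alpha\in Q\}$ satisfies $\langle x^*,w\rangle=-1$ and $\langle x^*,e\rangle=0$. Since $x^*$ is continuous,

$$\langle x^*,v_j\rangle=-1+\langle x^*,u_j\rangle\to-1.$$

Hence $x^*\notin M^*$, and conclusion (iii) fails. □

**Remark 4.4:** *Corollary 3.4 of [14] requires $X$ to be barrelled, unless its bounds on the $\varphi_\alpha$ near the origin are understood to be uniform in $\alpha$.*

Indeed, the conclusion of that corollary is (iii), and the problem just constructed satisfies its hypotheses. The proof in [14] infers norm boundedness from weak* compactness, and this is the step that needs barrelledness. □

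### Examples

Throughout these examples, $X$ is any normed space and $Q$ is any compact space.

**1.** Let the $f_\alpha$ be Lipschitzian with a common constant $\ell$ on a neighborhood of $x_0$. Write $f_\alpha^0(x_0;\cdot)$ and $\partial f_\alpha(x_0)$ for Clarke's derivative and subdifferential. For the selection result, semicontinuity along the contingent cone is enough.

**Corollary 4.5:** *Let $x_0$ be a local minimizer for (P). Suppose that $\varphi_\alpha:=f_\alpha^0(x_0;\cdot)$ satisfies Assumption 4.1 (i) and (ii), as it does under the hypotheses of [14, Corollary 2.6]. Then there are $\xi_\alpha\in\partial f_\alpha(x_0)$ $(\alpha\in Q_0)$ such that*

$$\operatorname{cl}\operatorname{co}\{\xi_\alpha\mid\alpha\in Q_0\}\cap M^*\neq\emptyset.$$

**Proof:** Put

$$\psi_\alpha(x):=\inf_{d\in M}\big(\varphi_\alpha(d)+\ell\|x-d\|\big).$$

These functions are sublinear and u.s.c. in $\alpha$. They satisfy $\varphi_\alpha\le\psi_\alpha\le\ell\|\cdot\|$, and $\psi_\alpha=\varphi_\alpha$ on $M$. By (4.1) and Theorem 3.3 there are linear $\eta_\alpha\le\psi_\alpha$ with $\sup_{\alpha\in Q_0}\eta_\alpha\ge0$ on $M$.

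Applying (HB) to $\varphi_\alpha-\eta_\alpha$ gives a linear $\xi_\alpha\le\varphi_\alpha$ with $\xi_\alpha\ge\eta_\alpha$ on $M$. Thus $\xi_\alpha\in\partial f_\alpha(x_0)$, and the continuous sublinear function $\sup_{\alpha\in Q_0}\xi_\alpha$ is nonnegative on $M$. A second application of (HB) gives a point of the intersection. □

This is condition (1.2) with subgradients in place of gradients. It sharpens [14, Corollary 3.5] and does not use the semicontinuity of $\alpha\mapsto\partial f_\alpha(x_0)$ assumed there.

**2.** Keep the common Lipschitz constant, and let $\alpha\mapsto f_\alpha(x)$ be u.s.c. for all $x$ near $x_0$. Put $F:=\max_\alpha f_\alpha$ and

$$\varphi_\alpha(d):=\limsup_{\beta\to\alpha,\ x\to x_0,\ t\downarrow0}\frac{f_\beta(x+td)-f_\beta(x)}{t},$$

where $\beta=\alpha$ is allowed. These functions are sublinear, at most $\ell\|\cdot\|$, and u.s.c. in $\alpha$. We obtain a counterpart of [3, Theorem 2.8.2] without separability or metrizability.

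**Corollary 4.6:** *Every Clarke subgradient $x^*\in\partial F(x_0)$ equals $\int\xi\,d\nu$ for a weighted selection for $(\varphi_\alpha)_{\alpha\in Q_0}$.*

**Proof:** Given $d$, choose $x_n\to x_0$ and $t_n\downarrow0$ along which the difference quotients of $F$ tend to $F^0(x_0;d)$. Let $\beta_n$ be active at $x_n+t_nd$, and let $\alpha$ be a cluster point of $(\beta_n)$. The Lipschitz condition gives $f_{\beta_n}(x_0)\to F(x_0)$, so $\alpha\in Q_0$. Moreover

$$F(x_n+t_nd)-F(x_n)\le f_{\beta_n}(x_n+t_nd)-f_{\beta_n}(x_n).$$

Hence $\langle x^*,d\rangle\le F^0(x_0;d)\le\varphi_\alpha(d)$. Apply Theorem 3.3 to the functions $\varphi_\alpha-x^*$ $(\alpha\in Q_0)$ and the cone $X$. A linear functional that is nonnegative on $X$ vanishes, so the assertion follows. □

**3.** Let the $f_\alpha:X\to\mathbb R$ be continuous and convex, with $\alpha\mapsto f_\alpha(x)$ u.s.c. for all $x$. Put $F:=\max_\alpha f_\alpha$ and $\varphi_\alpha:=f'_\alpha(x_0;\cdot)$, so that $\partial\varphi_\alpha(0)=\partial f_\alpha(x_0)$.

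**Corollary 4.7:** *A functional $x^*\in X^*$ belongs to $\partial F(x_0)$ if and only if $x^*=\int\xi\,d\nu$ for a weighted selection with $\xi_\alpha\in\partial f_\alpha(x_0)$ for every $\alpha\in Q_0$.*

**Proof:** Sufficiency follows by integrating the subgradient inequalities.

For necessity, note that $f_\alpha(x_0)$ is constant on $Q_0$. Hence $\varphi_\bullet(d)$ is an infimum of u.s.c. functions there, and so is u.s.c. Let $x^*\in\partial F(x_0)$ and $d\in X$. The sets

$$\{\alpha\in Q\mid f_\alpha(x_0+td)\ge F(x_0)+t\langle x^*,d\rangle\}\qquad(t>0)$$

are nonempty and closed, and by convexity they decrease as $t\downarrow0$. A common point $\alpha$ lies in $Q_0$ and satisfies $\varphi_\alpha(d)\ge\langle x^*,d\rangle$. Conclude as in Corollary 4.6. □

## 5. A Program with Infinitely Many Constraints

Consider finally

$$(MP)\qquad\text{minimize } f(x)\quad\text{subject to } \sup_{\alpha\in Q}f_\alpha(x)\le0,\ \ x\in C.$$

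**Assumption 5.1:** *$f(x_0)$ is finite, and $\varphi$ is a continuous sublinear function on $X$ such that*

$$\limsup_{n\to\infty}\frac{f(x_0+t_nd_n)-f(x_0)}{t_n}\le\varphi(d)$$

*whenever $d_n\to d$, $t_n\downarrow0$ and $x_0+t_nd_n\in C$.*

**Theorem 5.2:** *Let $X$ be barrelled, let $x_0$ be a local minimizer for (MP), and let Assumptions 4.1 and 5.1 hold. Then there are $\lambda\in[0,1]$, $\zeta\in\partial\varphi(0)$, and a weighted selection $(\nu,\xi)$ on $Q_0$ such that*

$$\lambda\zeta+(1-\lambda)\int\xi\,d\nu\in M^*,\qquad(1-\lambda)\max_{\alpha\in Q}f_\alpha(x_0)=0.\tag{5.1}$$

*If some $\overline d\in M$ satisfies $\varphi_\alpha(\overline d)<0$ for all $\alpha\in Q_0$, then $\lambda>0$.*

**Proof:** Adjoin to $Q$ an isolated point $*$, with $f_*:=f-f(x_0)$ and $\varphi_*:=\varphi$. Then $x_0$ is a local minimizer of the enlarged minimax problem, with value $0$, and Assumption 4.1 holds for that problem. Its active set is $Q_0\cup\{*\}$ if $\max_{\alpha\in Q} f_\alpha(x_0)=0$, and $\{*\}$ otherwise.

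Apply Theorem 4.3 (i). Let $\lambda$ be the mass of $*$ and $\zeta:=\xi_*$. If $\lambda<1$, restrict the weighted selection to $Q_0$ and normalize its measure. If $\lambda=1$, take any weighted selection on $Q_0$; one exists by Theorem 3.3 with the cone $\{0\}$. This proves (5.1).

If $\lambda=0$, the functional in (5.1) is negative at any $\overline d$ as in the statement, which is impossible. □

**Remark 5.3:** *Under the hypotheses of Theorem 5.2, suppose that $K_C(x_0)$ is convex, that $M=K_C(x_0)$, and that the constraint qualification [14, Assumption 4.1 (ii)] holds. Then $\lambda>0$, so the closure condition of [14, Theorem 4.5] can be replaced by an exact Kuhn–Tucker condition.*

Indeed, that qualification puts the origin in the closure of $\{d\in K_C(x_0)\mid\sup_{\alpha\in Q_0}\varphi_\alpha(d)<0\}$. This set is therefore nonempty, and any of its points serves as $\overline d$. □
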